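\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\def\T{{\mathrm{T}}}
\def\I{\mathbf{I}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bfm{\mathbf{m}}
\def\bw{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\be{\mathbf{e}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}

\begin{document}
\begin{frontmatter}

\title{A sharp second-order Godambe--Joshi bound for additive model-assisted estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The estimation of a finite population total is studied under an additive superpopulation model with $d$ auxiliary variables and sample size $n$. For fixed $d$, model-assisted estimators are known to attain the Godambe--Joshi bound up to an unspecified $o(1)$ term. The minimax value of this term over design-unbiased estimators is determined, with its exact constant. On a Sobolev ball of smoothness $\beta$ it has order $(d/n)^{2\beta/(2\beta+1)}$, and the constant is an explicit functional of the inclusion probabilities and the variance function. The result holds for all $d=o(n)$ and covers dependent designs with unequal probabilities and vanishing sampling fractions. The condition $d=o(n)$ is also necessary for attaining the classical bound uniformly. The optimal estimator is linear in the study variable and exactly design-unbiased. With equal probabilities and constant variance, no biased estimator has a smaller second-order minimax risk.
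\end{abstract}

\end{frontmatter}

\section{Introduction}

Registers and remote sensing often supply many auxiliary variables for every unit of a survey population. Model-assisted estimation \cite{SSW92} uses them to reduce the variance of the Horvitz--Thompson estimator while keeping inference based on the design. Its benchmark is the lower bound of Godambe and Joshi \cite{GJ65}, which is the anticipated variance that one could reach if the regression function were known.

Breidt and Opsomer \cite{BO00} showed that local polynomial regression on one variable attains this bound asymptotically. Wang and Wang \cite{WW11} treated additive models with a fixed number of components. Their spline-backfitted local linear (SBLL) estimator is asymptotically design-unbiased and normal, and their Theorem 4 states that
\begin{equation}
nE\Big(\frac{\hat t_y-t_y}{N}\Big)^2=\frac{n}{N^2}\sum_{i=1}^N\sigma^2(\bx_i)\frac{1-\pi_i}{\pi_i}+o(1).
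\label{WW}
\end{equation}
The whole cost of estimating the regression function lies in the last term. Thus (\ref{WW}) does not say which of the many estimators satisfying it is best, or how many variables can be used.

Later work has widened the first-order theory. Linear working models of growing dimension are studied in \cite{CGS17,CG22,DGH20}, and exact unbiasedness is obtained by subsampling in \cite{SZ21}. An et al.\ \cite{ADHT26} prove unbiasedness and attainment of the bound for cross-fitted learners, with a fixed number of covariates and designs that make the folds conditionally independent. Sinai et al.\ \cite{SLLZ26} optimize the first-order variance under strongly Rayleigh designs. In randomized experiments, linear adjustment is possible with $o(n)$ covariates \cite{LYW23,ZWLZ24,GLM25}, and higher-order expansions of regression adjustments are given in \cite{KW26}. Cytrynbaum \cite{C26} studies minimax rates for the excess variance when the design is chosen and the estimator is fixed; his additive designs allow $d=o(n)$ up to logarithms. To our knowledge, the optimal remainder in (\ref{WW}) has not been identified, even for $d=1$.

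We show that its minimax value over an additive Sobolev ball of smoothness $\beta$ and squared radius $Q$ is asymptotic to
\begin{equation}
\cR_N=\{(2\beta+1)Q\}^{\frac1{2\beta+1}}
\bigg\{\frac{\beta}{\pi(\beta+1)n}\sum_{\alpha=1}^d\int_0^1\frac{w_\alpha(t)^{1+1/(2\beta)}}{u_\alpha(t)}\,dt\bigg\}^{\frac{2\beta}{2\beta+1}}
\label{RN}
\end{equation}
whenever $d=o(n)$. Here $w_\alpha$ and $u_\alpha$ are marginal densities of the auxiliary variables, weighted by rescaled versions of $(1-\pi_i)/\pi_i$ and $\pi_i/\sigma^2(\bx_i)$, and $\pi$ without a subscript is $3.14\ldots$. We prove the lower bound for all design-unbiased estimators and construct survey weights that attain it. No independence of the sample indicators is used, conditional or otherwise.

Several ingredients have earlier sources. The constant is of the type found by Pinsker \cite{P80}; see \cite{GN90} for non-periodic regression and \cite{HKM06} for additive models of fixed dimension. Second-order minimaxity was developed for semiparametric models with independent noise in \cite{GH00,DGT06}. The linear part of our weights adapts the $U$-statistics of \cite{ZWLZ24}, which use a population hat matrix. The quadratic part is one step of a Neumann series, a device used for bias correction in \cite{S25}. Principal components of the auxiliary variables were used for weighting in \cite{CGS17}.

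Section 2 introduces the model and the estimators. Section 3 gives the assumptions and the results, the main one being Theorem \ref{T4}. Section 4 discusses their limits. The longer proofs are in the Appendix.

\section{Superpopulation Model and Proposed Estimator}

Let $U_N=\{1,\dots,N\}$. The vectors $\bx_i\in[0,1]^d$, $i\in U_N$, are known and form the \emph{frame}. A sample $s$ is drawn from a known design $p$, with indicators $I_i$ and inclusion probabilities $\pi_i$ and $\pi_{ij}$. The nominal sample size $n\le N$ tends to infinity with $N$, and $d$ may depend on $N$. We estimate $t_y=\sum_{i\in U_N}y_i$. Write $\av_i$ for $N^{-1}\sum_{i\in U_N}$ and
\[
\delta_i=I_i/\pi_i-1,\qquad \Omega=E_p(\delta\delta^\T),\qquad D=\diag(\Omega_{ii}).
\]
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

The superpopulation model is
\begin{equation}
y_i=m(\bx_i)+\sigma_i\varepsilon_i,\qquad m(\bx)=\sum_{\alpha=1}^dm_\alpha(x_\alpha),\qquad \sigma_i=\sigma(\bx_i).
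\label{model}
\end{equation}
Given the frame, the $\varepsilon_i$ have mean $0$ and variance $1$ and are independent of each other and of $s$. The expectation $E$ is over the design and the errors, given the frame. Fix an integer $\beta\ge1$ and constants $Q,B>0$. Let $\cH$ be the Sobolev space of tuples $m=(m_1,\dots,m_d)$ with
\[
\|m\|_\cH^2=\sum_{\alpha}\int_0^1\{m_\alpha^2+(m_\alpha^{(\beta)})^2\},
\]
and let
\[
\cM=\{m:\ \|m\|_\cH^2\le Q,\ \av_i|m(\bx_i)|^{4\beta}\le B^{4\beta}\}.
\]
The moment condition keeps the signal bounded as $d$ grows. It is redundant if $d$ is fixed and $B$ is large. The remainder in (\ref{WW}) and its minimax value are
\[
\cE(\hat t,m)=\frac n{N^2}\Big\{E(\hat t-t_y)^2-\sum_{i\in U_N}\sigma_i^2\frac{1-\pi_i}{\pi_i}\Big\},\qquad
\cE_N^*=\inf_{\hat t}\sup_{\cM}\cE(\hat t,m).
\]
The infimum is over all estimators, linear or not, with $E_p\hat t=t_y$ for every $\by\in\mathbb R^N$. Suprema over $\cM$ include the error laws; the lower bounds use only normal errors.

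Our estimators are built from two $N\times N$ smoothing matrices $K$ and $L$ that depend on neither $s$ nor $\by$. A starred sum runs over indices that are distinct from each other and from any free index. Define
\begin{equation}
q_k=-\sum\nolimits_i^*\delta_iK_{ik}+\sum\nolimits_{i,j}^*\delta_iK_{ij}\delta_jL_{jk},\qquad \bar q_k=E_p(q_k\mid I_k=1),
\label{q}
\end{equation}
\begin{equation}
\hat t_y=\sum_{k\in s}g_{ks}y_k/\pi_k,\qquad g_{ks}=1+q_k-\bar q_k.
\label{est}
\end{equation}
To choose the matrices, put
\[
h=(d/n)^{1/(2\beta+1)},\qquad r=h^{2\beta},\qquad J=nr=d/h,\qquad \ell=\log(e/h).
\]
Let $T:\cH\to\mathbb R^N$ be given by $Tm=N^{-1/2}\bfm$, where $\bfm=\{m(\bx_i)\}_{i\in U_N}$. Then $NTT^*$ is the additive Sobolev kernel matrix of the frame. Let $P(a)$ be the orthogonal projection onto the eigenvectors of $TT^*$ with eigenvalues above $a$.

The \emph{simple estimator} $\hat t_{y,1}$ is (\ref{est}) with $K=P(r)$ and $L=0$.

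For the \emph{sharp estimator} $\hat t_{y,2}$, let $P=P(r/\ell)$ and
\[
w_i=\frac nN\frac{1-\pi_i}{\pi_i},\qquad u_i=\frac Nn\frac{\pi_i}{\sigma_i^2},\qquad \bw=\diag(w_i),\qquad \bu=\diag(u_i).
\]
At the first stage, let $K_0$ minimize the convex function
\begin{equation}
\Psi(K)=Q\|\bw^{1/2}(\I-K)T\|^2+n^{-1}\|\bw^{1/2}K\bu^{-1/2}\|_F^2
\label{Psi}
\end{equation}
over the matrices $K=PAP\bu$ with $\|A\|\le\ell$. At the second stage, correct for the dependence in the design by setting
\begin{equation}
K=\I-R(\I-K_0),\qquad R=2(D+\Omega)^{-1}D.
\label{K}
\end{equation}
Then $\hat t_{y,2}$ is (\ref{est}) with this $K$ and $L=P$. For fixed $d$ we also use a variant $\hat t_{y,2}'$ with the same $K$. Its matrix $L$ replaces a vector by its population means over the $\lceil\ell\rceil^d$ equal subcubes of $[0,1]^d$.

\medskip\noindent\textbf{Remark 1.} The simple estimator uses $\beta$ and inclusion probabilities up to order two. The sharp estimator also uses $Q$, the $\sigma_i$ and third-order inclusion probabilities. The second sum in (\ref{q}) removes a variance term proportional to $m^2$, which would otherwise enter the constant.

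\section{Properties of the Estimator}

\subsection{Weighting and unbiasedness}

The weights $g_{ks}$ do not involve $\by$, so one set of weights serves every study variable. Their unbiasedness does not rely on the model or on the tuning constants.

\begin{theorem}\label{T1}
For any design with all $\pi_i>0$ and any $K,L$, the estimator (\ref{est}) satisfies $E_p\hat t_y=t_y$ for every $\by$. Under (\ref{model}),
\begin{equation}
\cE(\hat t_y,m)=\frac n{N^2}\Var_p(\hat t_m)+\av_k u_k^{-1}\Var_p(q_k\mid I_k=1),
\label{identity}
\end{equation}
where $\hat t_m$ is (\ref{est}) applied to $\bfm$.
\end{theorem}

\noindent\textbf{Proof.} The coefficient of $y_k$ in $\hat t_y-t_y$ is $I_kg_{ks}/\pi_k-1$. Since $E_p(g_{ks}\mid I_k=1)=1$, it has mean zero and variance $\{1-\pi_k+\Var_p(q_k\mid I_k=1)\}/\pi_k$. The errors are centred, uncorrelated and independent of $s$, which gives (\ref{identity}). \hfill$\square$

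\subsection{Assumptions}

The letters $c$ and $C$ denote positive constants that do not depend on $N$, $n$, $d$ or the frame. All functions below may depend on $N$.

\begin{enumerate}
\item[(A1)] \textit{$c\le\sigma_i\le C$ for all $i$.}
\item[(A2)] \textit{$cn/N\le\pi_i\le Cn/N$ for all $i$.}
\item[(A3)$_k$] \textit{$|E_p\prod_{i\in\mathcal S}\delta_i|\le Cn^{-|\mathcal S|/2}$ for all $\mathcal S\subset U_N$ with $|\mathcal S|\le k$.}
\item[(A4)] \textit{$\pi_i\le1-c$ for all $i$. The $\bx_i$ are i.i.d.\ with density $f$. There are nonrandom functions $w,u$ with values in $[c,C]$ such that $\max_i\{|w_i-w(\bx_i)|+|u_i-u(\bx_i)|\}\to0$ in probability.}
\item[(A5)] \textit{For $v\in\{w,u\}$, let $v_\alpha$ and $v_{\alpha\alpha'}$ be the one- and two-dimensional marginals of $vf$. The $v_\alpha$ take values in $[c,C]$ and lie in a fixed compact subset of $L^2[0,1]$. There are probability densities $\nu_\alpha\le C$ such that, for both choices of $v$,}
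\[
\max_\alpha\sum_{\alpha'\ne\alpha}\inf_{a,a'\in L^2}\|v_{\alpha\alpha'}-a\otimes\nu_{\alpha'}-\nu_\alpha\otimes a'\|_{L^2}^2\le C.
\]
\end{enumerate}

\noindent\textbf{Remark 2.} Assumption (A3)$_k$ holds for every $k$ under Poisson sampling. It also holds under simple random and rejective sampling with probabilities of order $n/N$ and bounded away from one, and under their stratified versions with boundedly many strata of comparable size. The design assumptions of \cite{WW11} imply (A2) and (A3)$_4$. Appendix A.5 verifies these statements.

\medskip\noindent\textbf{Remark 3.} Assumptions (A4) and (A5) are used only for the exact constant and the lower bound. If $\pi_i$ is proportional to a size measure $z(\bx_i)$ with $\int zf=1$, then $w=1/z-n/N$ and $u=z/\sigma^2$. The display in (A5) holds whenever $f\le C\prod_\alpha\nu_\alpha$, because the two-way terms in the Hoeffding decomposition of the bounded function $vf/\prod_\alpha\nu_\alpha$ are orthogonal. This covers bounded joint densities, as in \cite{WW11}, and any number of independent variables with bounded densities.

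\subsection{Asymptotic properties of the estimator}

The first result is design-based. It allows any frame and does not use the model. Let $\tilde\varepsilon=\{\I-P(r)\}\by$, and let $\tilde t_y=t_y+\delta^\T\tilde\varepsilon$ be the population-based difference estimator. With $\pi_{ii}=\pi_i$, define
\[
\hat\varepsilon_i=y_i-\sum_{k\in s,\,k\ne i}P(r)_{ik}\frac{y_k}{\pi_k},\qquad
\widehat V=\sum_{i,j\in s}\frac{\Omega_{ij}}{\pi_{ij}}\hat\varepsilon_i\hat\varepsilon_j.
\]

\begin{theorem}\label{T2}
Assume (A2), (A3)$_4$, $d=o(n)$ and $\av_iy_i^2=O(1)$. Then
\[
\frac n{N^2}E_p(\hat t_{y,1}-\tilde t_y)^2=O(h),\qquad \frac n{N^2}E_p(\hat t_{y,1}-t_y)^2=O(1).
\]
If also $\av_i\tilde\varepsilon_i^4=o(n)$ and $\Var_p(\tilde t_y)\ge cN^2/n$, then $\widehat V/\Var_p(\tilde t_y)\to1$ in probability. In that case $(\hat t_{y,1}-t_y)/\widehat V^{1/2}$ converges in law to $N(0,1)$ whenever $(\tilde t_y-t_y)/\Var_p^{1/2}(\tilde t_y)$ does.
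\end{theorem}

The next result gives a rate in (\ref{WW}), again for any frame.

\begin{theorem}\label{T3}
Assume (A1), (A2), (A3)$_4$ and $d\le n$. If $\|m\|_\cH^2\le Q$, then
\[
0\le\cE(\hat t_{y,1},m)\le Cr+C\min\{h\av_im^2(\bx_i),\ r\max_im^2(\bx_i)\}.
\]
\end{theorem}

Thus (\ref{WW}) holds uniformly over $\cM$ when $d=o(n)$. In the setting of \cite{WW11}, where $d$ is fixed and $\beta=2$, the remainder is $O(n^{-4/5})$. The main theorem identifies the best possible remainder. Convergence in probability now refers to the frame.

\begin{theorem}\label{T4}
Assume (A1), (A2), (A4), (A5) and one of the following:
\begin{enumerate}
\item[(a)] (A3)$_6$ holds and $d=o(n)$;
\item[(b)] (A3)$_4$ holds, $d$ is fixed, $n\ge cN$ and $f\ge c$.
\end{enumerate}
Let $\hat t_y$ be $\hat t_{y,2}$ in case (a) and $\hat t_{y,2}'$ in case (b). With $\cR_N$ as in (\ref{RN}),
\[
\frac{\cE_N^*}{\cR_N}\to1\qquad\text{and}\qquad\frac{\sup_\cM\cE(\hat t_y,m)}{\cR_N}\to1\qquad\text{in probability}.
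\]
If $\pi_i=n/N$ and $\sigma_i=\sigma$ for all $i$, the same holds when the infimum defining $\cE_N^*$ is taken over all estimators, biased or not. For the lower bounds, (a) and (b) can be replaced by (A3)$_3$ and $d=o(n)$.
\end{theorem}

Case (b) shows that in the regime of \cite{WW11} no further moments of the design are needed. Under simple random sampling with constant variance and marginal densities $f_\alpha$, the remainder is
\[
\cR_N=\Big(1-\frac nN\Big)\{(2\beta+1)Q\}^{\frac1{2\beta+1}}
\bigg\{\frac{\beta\sigma^2}{\pi(\beta+1)n}\sum_{\alpha=1}^d\int_0^1f_\alpha^{1/(2\beta)}\bigg\}^{\frac{2\beta}{2\beta+1}}.
\]
Here the lower bound applies to the SBLL estimator and to every other procedure. We can also say exactly how many variables are affordable.

\begin{corollary}\label{C1}
Under (A1), (A2), (A3)$_4$, (A4) and (A5), $\cE_N^*\to0$ in probability if and only if $d=o(n)$.
\end{corollary}

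\section{Discussion}

Theorem \ref{T4} gives the price of not knowing an additive regression function. This price depends on the design only through its first-order inclusion probabilities, as does the Godambe--Joshi bound itself. It depends on the auxiliary variables only through weighted one-dimensional marginals.

The optimum is reached by a new estimator, and we do not claim that the SBLL estimator reaches it. Unlike the SBLL weights, ours are not exactly calibrated. The sharp constant requires $\beta$, $Q$ and the variance function to be known, although unbiasedness does not. It remains open whether these can be estimated from the sample without losing exact unbiasedness under general designs. Assumption (A3) excludes strongly dependent designs such as cluster and systematic sampling. We have not studied finite-sample performance numerically.

\section*{Appendix}
\setcounter{equation}{0}
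\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\subsection*{A.1. The Population-based Smoothers}

We use a piecewise form of the polynomial-trigonometric expansion of \cite{ES90}. Cut $[0,1]$ into $M$ equal intervals. An index $b$ specifies a coordinate $\alpha$, an interval, a frequency $\omega_b\in\{2\pi M,4\pi M,\dots\}$, and a sine or a cosine. Let $\phi_b(t)$ be $\sqrt{2M}\sin(\omega_bt)$ or $\sqrt{2M}\cos(\omega_bt)$ on that interval and zero elsewhere. For each $\alpha$ these functions are orthonormal.

Expand $m_\alpha^{(\beta)}$ in its Fourier series on each interval and integrate $\beta$ times. This writes $m_\alpha$ as a piecewise polynomial of degree at most $\beta$ plus a series $\sum_b\theta_b\phi_b$. Both parts are linear in $m$, and
\begin{equation}
\sum_b\omega_b^{2\beta}\theta_b^2\le\|m\|_\cH^2.
\label{ell}
\end{equation}
For $a\ge M$, let $T_{>a}$ be the part of $T$ coming from frequencies above $a$. Counting functions, and applying the Cauchy--Schwarz inequality with (\ref{ell}) at each $\bx_i$, we get
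\begin{equation}
\operatorname{rank}(T-T_{>a})\le Cda,\qquad \|T_{>a}\|_F^2\le Cda^{1-2\beta}.
\label{tail}
\end{equation}

\begin{lemma}\label{Lproj}
For any frame and $0<a\le1$,
\[
\|\{\I-P(a)\}T\|^2\le a,\qquad P(a)_{kk}\le \frac{Cd}{Na},\qquad \tr P(a)\le Cda^{-1/(2\beta)}.
\]
\end{lemma}

\noindent\textbf{Proof.} The first bound holds by definition. The second follows from $aP(a)\preceq TT^*$ and the Sobolev inequality $m^2(\bx)\le Cd\|m\|_\cH^2$. For the third, take $M=1$. By (\ref{tail}), for any $a'\ge1$ at most $Cda'+Cd(a')^{1-2\beta}/a$ squared singular values of $T$ exceed $a$. Take $a'=a^{-1/(2\beta)}$. \hfill$\square$

\subsection*{A.2. Expansion under the Design}

\begin{lemma}\label{Lmom}
Assume (A2) and (A3)$_k$, and let $2j\le k$. For nonrandom coefficients,
\[
E_p\Big(\sum\nolimits^*a_{i_1\dots i_j}\delta_{i_1}\cdots\delta_{i_j}\Big)^2\le C(N/n)^j\sum\nolimits^*a_{i_1\dots i_j}^2.
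\]
If $2j<k$ or $n\ge cN$, the same holds given $I_l=1$ for sums that avoid $l$.
\end{lemma}

\noindent\textbf{Proof.} We have
\begin{equation}
\delta_i^2=(\pi_i^{-1}-1)+(\pi_i^{-1}-2)\delta_i.
\label{square}
\end{equation}
Write $\delta_{\mathcal S}=\prod_{i\in\mathcal S}\delta_i$. If $|\mathcal S|=|\mathcal S'|=j$ and $|\mathcal S\setminus\mathcal S'|=t$, then (\ref{square}) gives
\[
|E_p\delta_{\mathcal S}\delta_{\mathcal S'}|\le C(N/n)^{j-t}n^{-t}=C(N/n)^jN^{-t}.
\]
For each $\mathcal S$ there are at most $CN^t$ such $\mathcal S'$. So the second-moment matrix of the $\delta_{\mathcal S}$ has absolute row sums, and hence norm, at most $C(N/n)^j$. Conditioning on $I_l=1$ inserts the factor $1+\delta_l$. This adds one index to the moments, and the factor is bounded if $n\ge cN$. \hfill$\square$

In particular $\|\Omega\|\le CN/n$. Let $\be_k$ be the $k$th unit vector, and set
\[
\kappa_k=\frac Nn\|K\be_k\|^2,\qquad
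\mu_k=\frac Nn\Big(K_{kk}^2+\sum_j\kappa_jL_{jk}^2\Big)+\frac{\kappa_k}n,
\]
\[
Y_3=\sum\nolimits^*_{i,j,k}\delta_i\delta_j\delta_kK_{ij}L_{jk}y_k.
\]

\begin{lemma}\label{Lexp}
Assume (A2) and (A3)$_4$. Suppose that $L=0$, or (A3)$_6$ holds, or $n\ge cN$. Then $\hat t_y-t_y=\delta^\T(\I-K)\by+Y$, where
\begin{equation}
\frac n{N^2}E_pY^2\le C\av_k\big[\kappa_k\{(\I-L)\by\}_k^2+\mu_ky_k^2\big]+\frac{Cn}{N^2}E_pY_3^2.
\label{rem}
\end{equation}
Under (A3)$_6$ the last term can be omitted. Moreover,
\begin{equation}
\Var_p^{1/2}(q_k\mid I_k=1)\le\|\Omega^{1/2}K\be_k\|+C(\mu_k+n^{-1/2}\kappa_k)^{1/2}.
\label{noise}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Condition on $I_k=1$. By Lemma \ref{Lmom}, the second sum in (\ref{q}) has second moment at most $C\mu_k$. The first sum is $\delta^\T\mathbf a$ with $\mathbf a=K\be_k-K_{kk}\be_k$. Its mean is $\sum_ia_i\Omega_{ik}$, whose square is at most $CN\|\mathbf a\|^2/n^2\le C\kappa_k/n$. Hence $\bar q_k^2\le C\mu_k$. Its second moment is
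\[
\mathbf a^\T\Omega\mathbf a+\sum_{i,j}a_ia_jE_p(\delta_i\delta_j\delta_k)\le\mathbf a^\T\Omega\mathbf a+C(Nn^{-2}+Nn^{-3/2})\|\mathbf a\|^2,
\]
by (\ref{square}) and (A3)$_3$. Since $\Omega_{kk}K_{kk}^2\le C\mu_k$, this proves (\ref{noise}).

Multiplying out $\hat t_y=\sum_k(1+\delta_k)(1+q_k-\bar q_k)y_k$ shows that $Y$ is a constant plus $Y_1-Y_2+Y_3$, where
\begin{align*}
Y_1&=\sum_k\delta_k(K_{kk}-\bar q_k)y_k,\\
Y_2&=\sum\nolimits^*_{i,j}\delta_i\delta_jK_{ij}\big[\{(\I-L)\by\}_j+L_{jj}y_j+L_{ji}y_i\big].
\end{align*}
By Theorem \ref{T1}, $E_pY=0$, so $E_pY^2\le E_p(Y_1-Y_2+Y_3)^2$. Lemma \ref{Lmom} applied to $Y_1$ and $Y_2$ gives (\ref{rem}); for the term with $L_{ji}y_i$, use $K_{ij}^2\le n\kappa_j/N$. Under (A3)$_6$ it also gives $nN^{-2}E_pY_3^2\le C\av_k\mu_ky_k^2$. \hfill$\square$

\subsection*{A.3. The Value of the First-stage Criterion}

Here we assume (A1), (A2), (A4), (A5) and $d=o(n)$. Thus $h\to0$, $J\to\infty$, $J=o(n)$ and $\cR_N\asymp r$. Fix a small $\eta>0$. Constants $C_\eta$ and terms $o(\cdot)$ may depend on $\eta$, but $C$ does not. Statements hold on a set of frames whose probability tends to one.

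Take $M=\lceil h^{-1/2}\rceil$, so that $dM=o(J)$. From now on $b$ runs over the at most $C_\eta J$ indices with $\eta/h<\omega_b\le1/(\eta h)$. Put $\tilde\phi_b=\phi_b-\int\phi_b\nu_\alpha$, and let $\Phi$ have entries $N^{-1/2}\tilde\phi_b(x_{i\alpha})$. Its rows have squared norm at most $C_\eta J/N$. By (\ref{tail}),
\begin{equation}
Tm=T_0m+\Phi\theta+T_1m,\qquad \operatorname{rank}T_0\le C\eta J,\qquad\|T_1\|_F^2\le C\eta Jr,
\label{split}
\end{equation}
where the centring constants are included in $T_0$. Let $\bar w_b$ and $\bar u_b$ be the averages of $w_\alpha$ and $u_\alpha$ on the interval of $b$, and let $\bar\bw$ and $\bar\bu$ be the corresponding diagonal matrices.

We do not need the Gram matrices of $\Phi$ to converge in operator norm. It is enough that they do so after $o(J)$ directions are discarded, and this is what gives the full range $d=o(n)$.

\begin{lemma}\label{Lgram}
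There is a subspace $\mathcal V$ of codimension $o(J)$, with orthogonal projection $\Pi$, such that
\[
\|(\Phi^\T\bw\Phi-\bar\bw)\Pi\|+\|(\Phi^\T\bu\Phi-\bar\bu)\Pi\|=o(1).
\]
\end{lemma}

\noindent\textbf{Proof.} Let $W=\Phi^\T\diag\{w(\bx_i)\}\Phi$, and let $W_0$ be its mean over frames. It is a sum of $N$ independent terms, so $\|W-W_0\|_F^2$ has mean at most $C_\eta J^2/N=o(J)$.

The centred functions annihilate the terms $a\otimes\nu_{\alpha'}$ and $\nu_\alpha\otimes a'$ in (A5), and centring is a bounded operator on $L^2$. By Bessel's inequality, the off-diagonal blocks of $W_0$ have total squared Frobenius norm $O(d)$. Centring changes each diagonal block by $O(1)$ in Frobenius norm. Let $\bar w_\alpha$ be the step function of interval averages. The uncentred block differs from that of $\bar\bw$, in squared Frobenius norm, by at most
\[
\sum_{b\text{ in block }\alpha}\|(w_\alpha-\bar w_\alpha)\phi_b\|_{L^2}^2\le C_\eta h^{-1}\|w_\alpha-\bar w_\alpha\|_{L^2}^2.
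\]
By compactness this is $o(1/h)$ uniformly in $\alpha$. Hence $\|W-\bar\bw\|_F^2=o(J)$ in probability.

Next, $\|\Phi^\T\diag(a_i)\Phi\|_F^2=\sum_{i,j}a_ia_j(\Phi\Phi^\T)_{ij}^2$. So replacing $w(\bx_i)$ by $w_i$ changes $W$ by at most $C\max_i|w_i-w(\bx_i)|\,\|W\|_F=o(J^{1/2})$. The same argument applies to $u$. Thus both differences in the lemma have squared Frobenius norm at most $\epsilon_N^3J$, for some $\epsilon_N\to0$. Let $\mathcal V$ be the orthogonal complement of their eigenvectors with eigenvalues above $\epsilon_N$ in absolute value. There are at most $2\epsilon_NJ$ of these. \hfill$\square$

We shall use the following \emph{trace rule}. If two matrices of order $O(J)$ and bounded norm differ by a matrix of rank $o(J)$ plus one of norm $o(1)$, their traces differ by $o(J)$. This relation between matrices is preserved by products and by bounded inverses.

Define Pinsker's weights by
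\[
\tau=\frac{\cR_N}{(2\beta+1)Q},\qquad z_b=(\tau/\bar w_b)^{1/(2\beta)}\omega_b,\qquad S_b=(1-z_b^\beta)_+,
\]
and let $S=\diag(S_b)$. For small $\eta$, the cutoff $z_b=1$ lies below the frequency $1/(\eta h)$. Each interval carries two functions per frequency step $2\pi M$. Let $F$ be a polynomial that is nonnegative on $[0,1]$. If the frequencies up to $\eta/h$ are restored, Riemann summation and (\ref{RN}) give
\begin{align*}
\frac1n\sum_{z_b<1}\frac{\bar w_b}{\bar u_b}F(z_b)
&=\frac{\tau^{-1/(2\beta)}}{\pi n}\sum_\alpha\int_0^1\frac{\bar w_\alpha^{1+1/(2\beta)}}{\bar u_\alpha}\int_0^1F+O(dM/n)\\
&=\frac{\beta+1}{\beta}\cR_N\int_0^1F+o(r).
\end{align*}
The restored frequencies contribute between $0$ and $C\eta r$. Taking $F$ to be $(1-z^\beta)^2$, $1-z^\beta$ and $z^\beta(1-z^\beta)$ yields
\begin{align}
n^{-1}\sum_b\bar w_bS_b^2/\bar u_b&\le2\beta Q\tau+o(r),\label{s1}\\
n^{-1}\sum_b\bar w_bS_b/\bar u_b&\ge\cR_N-C\eta r-o(r),\label{s2}\\
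n^{-1}\sum_b\omega_b^{2\beta}S_b/\{\bar u_b(1-S_b)\}&\le Q+o(1).\label{s3}
\end{align}

\begin{lemma}\label{Lvalue}
$\Psi(K_0)\le\{1+o(1)\}\cR_N$.
\end{lemma}

\noindent\textbf{Proof.} We build a feasible matrix in three steps. First let $K_1=\Phi\Pi S\bar\bu^{-1}\Pi\Phi^\T\bu$. Lemma \ref{Lgram} gives $\|K_1\|\le C$. By the trace rule and (\ref{s1}),
\[
n^{-1}\|\bw^{1/2}K_1\bu^{-1/2}\|_F^2\le2\beta Q\tau+o(r).
\]
By (\ref{split}), $\cH$ has a subspace of codimension at most $C\eta^{1/2}J$ on which
\[
T_0m=0,\qquad \|T_1m\|^2\le\eta^{1/2}r\|m\|_\cH^2,\qquad \theta,\ \bar\bu\theta,\ S\theta\in\mathcal V.
\]
Let $m$ be a unit vector in it. Then $\|\theta\|^2\le C_\eta r$ by (\ref{ell}), so Lemma \ref{Lgram} gives $\|K_1\Phi\theta-\Phi S\theta\|=o(r^{1/2})$. Since $\bar w_b(1-S_b)^2\le\tau\omega_b^{2\beta}$, it also gives
\[
\|\bw^{1/2}\Phi(\I-S)\theta\|^2=\sum_b\bar w_b(1-S_b)^2\theta_b^2+o(r)\le\tau+o(r).
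\]
By the min-max principle, at most $C\eta^{1/2}J$ singular values of $\bw^{1/2}(\I-K_1)T$ exceed $\tau^{1/2}+C\eta^{1/4}r^{1/2}$.

Second, let $P'$ project onto the corresponding left singular vectors, and define $K_2$ by
\[
\bw^{1/2}K_2=P'\bw^{1/2}+(\I-P')\bw^{1/2}K_1.
\]
This removes those singular values. The two summands have orthogonal ranges, so the second term of (\ref{Psi}) grows by at most $C\operatorname{rank}(P')/n$. Hence $\|K_2\|\le C$ and $\Psi(K_2)\le\cR_N+C\eta^{1/4}r$.

Third, let $V$ have orthonormal columns with $VV^\T=P$. Put $P_u=V(V^\T\bu V)^{-1}V^\T\bu$, define $P_w$ likewise, and let $K_3=P_wK_2P_u$. Then $K_3=PAP\bu$ with $\|A\|\le C\le\ell$, so $K_3$ is feasible. The matrices $\bw^{1/2}P_w\bw^{-1/2}$ and $\bu^{1/2}P_u\bu^{-1/2}$ are orthogonal projections, so the second term of (\ref{Psi}) does not grow. For the first term, write
\[
(\I-K_3)T=P_w(\I-K_2)T+(\I-P_w)T+P_wK_2(\I-P_u)T.
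\]
Both $\I-P_w$ and $\I-P_u$ vanish on the range of $P$. By Lemma \ref{Lproj}, the last two terms have norm at most $C(r/\ell)^{1/2}$. Thus $\Psi(K_3)\le\cR_N+C\eta^{1/4}r$ for large $N$, and $\eta$ is arbitrary. \hfill$\square$

\subsection*{A.4. Proofs of Theorems \ref{T2}, \ref{T3} and \ref{T4}}

For the simple estimator, Lemma \ref{Lproj} gives $\max_k\kappa_k\le Ch$ and $\av_k\kappa_k\le Cr$. Also $\mu_k\le2\kappa_k$ and $Y_3=0$. So (\ref{rem}) becomes
\begin{equation}
nN^{-2}E_pY^2\le C\av_k\kappa_ky_k^2.
\label{simple}
\end{equation}

\noindent\textbf{Proof of Theorem \ref{T2}.} The first two claims follow from (\ref{simple}) and $\|\Omega\|\le CN/n$. For $i\ne j$ we have $\pi_{ij}=\pi_i\pi_j(1+\Omega_{ij})\asymp(n/N)^2$. So the matrix of the quadratic form $\widehat V$ has norm at most $C(N/n)^2(1+|s|/n)$, and $E_p|s|\le Cn$. Next,
\[
\hat\varepsilon_i-\tilde\varepsilon_i=P(r)_{ii}y_i-\sum_{k\ne i}P(r)_{ik}\delta_ky_k.
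\]
The conditional form of Lemma \ref{Lmom} gives $E_p\sum_{i\in s}(\hat\varepsilon_i-\tilde\varepsilon_i)^2=O(nh)$, while $E_p\sum_{i\in s}\tilde\varepsilon_i^2=O(n)$. Therefore $\widehat V$ differs by $o_p(N^2/n)$ from
\[
\sum_i(1+\delta_i)\Omega_{ii}\tilde\varepsilon_i^2+\sum\nolimits^*_{i,j}(1+\delta_i)(1+\delta_j)\frac{\Omega_{ij}}{1+\Omega_{ij}}\tilde\varepsilon_i\tilde\varepsilon_j.
\]
This has mean $\Var_p(\tilde t_y)$. By Lemma \ref{Lmom}, its variance is at most $CN^4n^{-3}\av_i\tilde\varepsilon_i^4=o(N^4/n^2)$. Slutsky's lemma completes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{T3}.} Use (\ref{identity}). By (\ref{noise}), its second term is at most $C\av_k\kappa_k\le Cr$. By (\ref{simple}) and Lemma \ref{Lproj}, its first term is at most $CQr+C\av_k\kappa_km^2(\bx_k)$. Now apply either bound on $\kappa_k$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{T4}: upper bound.} All bounds are uniform over $\cM$.

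\emph{Step 1: the design correction.} We have $D=(N/n)\bw$ with $c\le w_i\le C$. Diagonalizing $D^{-1/2}\Omega D^{-1/2}$ and using $4x\le(1+x)^2$ gives
\begin{equation}
R^\T\Omega R\preceq D,\qquad \|R\|\le C.
\label{R}
\end{equation}
Also $\I-R=(D+\Omega)^{-1}(\Omega-D)$, and the entries of $\Omega-D$ are $O(1/n)$. So the columns of $\I-R$ have norm $O(N^{-1/2})$. The same holds for its rows, because $D(\I-R)$ is symmetric.

Let $\lambda_k=(N/n)P_{kk}$. Lemma \ref{Lproj} gives $\max_k\lambda_k\le C\ell h$ and $\av_k\lambda_k\le C\ell r$. Feasibility gives $\|K_0\be_k\|^2\le C\ell^2P_{kk}$ and $|(K_0)_{kk}|\le C\ell P_{kk}$. Since $K=K_0+(\I-R)(\I-K_0)$,
\begin{equation}
\max_k\kappa_k\le C\ell^3h,\qquad \frac NnK_{kk}^2\le C(\ell^3h\lambda_k+n^{-1}),\qquad \av_k\kappa_k\le Cr.
\label{lev}
\end{equation}
The last bound uses $\|K_0\|_F^2\le Cn\Psi(K_0)$ and Lemma \ref{Lvalue}. By H\"older's inequality and the moment condition in $\cM$,
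\begin{equation}
\ell^3h\av_k\lambda_k\{1+m^2(\bx_k)\}\le C\ell^3h(\ell h)^{\frac1{2\beta}}(\ell r)^{1-\frac1{2\beta}}=C\ell^4h^{\frac1{2\beta}}r=o(r).
\label{holder}
\end{equation}

\emph{Step 2: the remainders.} We show that, with $\by=\bfm$,
\begin{equation}
\av_k\mu_k=o(r),\qquad nN^{-2}E_pY^2=o(r).
\label{small}
\end{equation}
In case (a), $L=P$. Then (\ref{lev}) gives $\mu_k\le C(\ell^3h\lambda_k+n^{-1})$, and
\[
\av_k\kappa_k\{(\I-P)\bfm\}_k^2\le C\ell^3h\cdot Qr/\ell=o(r).
\]
Since $n^{-1}=r/J$, (\ref{small}) follows from (\ref{rem}) and (\ref{holder}).

In case (b), $\delta_i$ and $m$ are bounded and $\ell\asymp\log N$. With probability tending to one, every subcube $\mathcal C$ contains $N_{\mathcal C}\ge cN\ell^{-d}$ units. Thus $\sum_j\kappa_jL_{jk}^2\le C\ell^{2d}r/N$, and again $\av_k\mu_k\{1+m^2(\bx_k)\}=o(r)$. The functions in $\cM$ are uniformly H\"older of order $1/2$, so $\av_k\kappa_k\{(\I-L)\bfm\}_k^2\le Cr/\ell$. It remains to bound $Y_3$. Put
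\[
A_{\mathcal C}=\sum_{j\in\mathcal C}\sum_{i\ne j}\delta_iK_{ij}\delta_j,\qquad
\Delta_{\mathcal C}=N_{\mathcal C}^{-1}\sum_{k\in\mathcal C}\delta_km(\bx_k).
\]
Then $Y_3$ is $\sum_{\mathcal C}A_{\mathcal C}\Delta_{\mathcal C}$ minus the terms with $k\in\{i,j\}$. The off-diagonal part of $K$ has norm at most $C\ell$, so its bilinear form on vectors with bounded entries is at most $C\ell N$. Hence $|A_{\mathcal C}|\le C\ell N$, and the subtracted terms total $O(\ell^{2d+1})$. Lemma \ref{Lmom} gives $E_pA_{\mathcal C}^2\le CJ$. Applied to the off-diagonal part of $\Delta_{\mathcal C}^2$, it gives $E_p\Delta_{\mathcal C}^4\le C\ell^{4d}N^{-2}$. Therefore
\[
E_p(A_{\mathcal C}^2\Delta_{\mathcal C}^2)\le C\ell N(E_pA_{\mathcal C}^2)^{1/2}(E_p\Delta_{\mathcal C}^4)^{1/2}\le C\ell^{2d+1}J^{1/2}.
\]
So $nN^{-2}E_pY_3^2\le \ell^CrJ^{-1/2}=o(r)$, which proves (\ref{small}).

\emph{Step 3: the main terms.} By (\ref{K}) and (\ref{R}),
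\[
nN^{-2}E_p\{\delta^\T(\I-K)\bfm\}^2\le Q\|\bw^{1/2}(\I-K_0)T\|^2,
\]
\[
\|\Omega^{1/2}K\be_k\|\le\|D^{1/2}K_0\be_k\|+Cn^{-1/2}.
\]
Moreover, $\av_ku_k^{-1}\|D^{1/2}K_0\be_k\|^2$ is the second term of $\Psi(K_0)$. Insert these bounds, (\ref{noise}) and (\ref{small}) into (\ref{identity}). Minkowski's inequality and Lemma \ref{Lvalue} give $\cE(\hat t_y,m)\le\Psi(K_0)+o(r)\le\{1+o(1)\}\cR_N$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{T4}: lower bounds.} Take normal errors and the notation of A.3. We may assume that $\hat t$ has finite risk on $\cM$.

\emph{Step 1: reduction.} This step is the argument of \cite{GJ65}. Let $\hat t$ be design-unbiased, and put $t^\circ=\sum_{i\in s}y_i/\pi_i-\delta^\T\bfm$ and $X=\hat t-t^\circ$. Since $E_pX=0$ for all $\by$, we have $E(X\varepsilon_i)=0$. Since $X(1-I_i)$ does not depend on $\varepsilon_i$, we have $E\{X(1-I_i)\varepsilon_i\}=0$. So $X$ is orthogonal to $t^\circ-t_y=\sum_i\delta_i\sigma_i\varepsilon_i$, and
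\begin{equation}
\cE(\hat t,m)=nN^{-2}EX^2.
\label{pyth}
\end{equation}
This is the mean squared error of an estimator of $n^{1/2}N^{-1}\delta^\T\bfm$.

\emph{Step 2: a prior on $\cM$.} Let $\gamma_b=(1-\eta)S_b/\{\bar u_b(1-S_b)\}\le C_\eta$ and $\Gamma=\diag(\gamma_b)$. Let $\mathcal F$ be the space of vectors $\zeta$ supported on $\{b:S_b>0\}$ that meet two conditions. First, $\Gamma^{1/2}\zeta\in\mathcal V$. Second, for each coordinate and interval, the corresponding part of $\sum_b\gamma_b^{1/2}\zeta_b\phi_b$ and its first $\beta-1$ derivatives vanish at the endpoints. These are $o(J)$ linear conditions, and the second ensures Sobolev smoothness across intervals. For $(\zeta_0,\zeta)\in\mathbb R\times\mathcal F$ put
\[
m=J^{-1/4}\zeta_0+n^{-1/2}\sum_b\gamma_b^{1/2}\zeta_b\tilde\phi_b,
\]
with the constant assigned to $m_1$. Then $\bfm=J^{-1/4}\zeta_0\mathbf 1+(N/n)^{1/2}Z\zeta$, where $Z=\Phi\Gamma^{1/2}\Pi_{\mathcal F}$ and $\Pi_{\mathcal F}$ projects onto $\mathcal F$. We have $\|Z\|\le C_\eta$, and the rows of $Z$ have squared norm at most $C_\eta J/N$.

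Consider the norm
\[
\rho(\zeta_0,\zeta)=Q^{-1/2}\|m\|_\cH+B^{-1}\{\av_i|m(\bx_i)|^{4\beta}\}^{1/(4\beta)}.
\]
Each $m(\bx_i)$ is a linear form with squared norm at most $J^{-1/2}+C_\eta r$, and $\omega_b^{2\beta}\gamma_b/n\le C_\eta/J$. Hence $\rho$ has Lipschitz constant $o(1)$. Let $\varphi$ be the standard normal density on $\mathbb R\times\mathcal F$. Under $\varphi$, the second term of $\rho$ and $\sum_\alpha\int m_\alpha^2$ have mean $o(1)$. By (\ref{s3}), $\rho$ then has mean at most $(1-\eta)^{1/2}+o(1)$. Its variance is $o(1)$ by the Gaussian Poincar\'e inequality.

Let $\chi$ be piecewise linear, equal to $1$ on $[0,1-\eta/4]$ and to $0$ on $[1,\infty)$. Take the prior proportional to $\psi^2$, where $\psi=\chi(\rho)\varphi^{1/2}$. It has compact support in $\cM$, and $\int\psi^2\to1$. In any unit direction, $\|2\partial\psi\|_{L^2}\le1+o(1)$, because $\chi(\rho)$ has Lipschitz constant $o(1)$. So the Fisher information of the prior is at most $\{1+o(1)\}\I$.

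\emph{Step 3: the information inequality.} Fix $s$, a vector $\mathbf a$ and a direction $(v_0,v)\in\mathbb R\times\mathcal F$; the last two may depend on $s$. Put
\[
\mathbf z=Zv+(n/N)^{1/2}J^{-1/4}v_0\mathbf 1.
\]
We use the van Trees argument \cite{GL95}. Let $G$ be the derivative in this direction of the log joint density of the parameter and the data. Then
\[
EG^2\le\sum_iu_i(1+\delta_i)\mathbf z_i^2+\{1+o(1)\}(v_0^2+\|v\|^2).
\]
By integration by parts, the error of any estimator of $n^{1/2}N^{-1}\mathbf a^\T\bfm$ has inner product $N^{-1/2}\mathbf a^\T\mathbf z$ with $G$. Its Bayes risk given $s$ is therefore at least
\begin{equation}
2N^{-1/2}\mathbf a^\T\mathbf z-\sum_iu_i(1+\delta_i)\mathbf z_i^2-\{1+o(1)\}(v_0^2+\|v\|^2),
\label{vt}
\end{equation}
where the $o(1)$ does not depend on $s$.

\emph{Step 4: averaging over the design.} Let $H=\I+Z^\T\bu Z$ and $\Sigma=ZH^{-1}Z^\T$. Take $\mathbf a=\delta$, $v_0=0$ and $v=N^{-1/2}H^{-1}Z^\T\delta\in\mathcal F$. Since $H\succeq\I$, (\ref{vt}) is at least
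\begin{equation}
\{1-o(1)\}N^{-1}\delta^\T\Sigma\delta-N^{-1}\sum_ju_j\delta_j(\Sigma\delta)_j^2.
\label{two}
\end{equation}
Both $\Sigma_{jj}$ and $\sum_i\Sigma_{ji}^2$ are at most $C_\eta J/N$, so $\sum_i|\Sigma_{ji}|\le C_\eta J^{1/2}$. By (A3)$_2$, Lemma \ref{Lgram}, the trace rule and (\ref{s2}),
\begin{align*}
N^{-1}E_p\delta^\T\Sigma\delta&=n^{-1}\tr(Z^\T\bw ZH^{-1})+O(J^{1/2}/n)\\
&=\frac1n\sum_b\frac{\bar w_b\gamma_b}{1+\bar u_b\gamma_b}+o(r)\ge\cR_N-C\eta r-o(r).
\end{align*}
By (A3)$_3$ and (\ref{square}), $|E_p\delta_i\delta_j\delta_k|$ is $O(n^{-3/2})$, $O(Nn^{-2})$ or $O(N^2n^{-2})$ according as there are three, two or one distinct indices. So the mean of the second term in (\ref{two}) is at most
\[
C_\eta(Jn^{-3/2}+J^{3/2}n^{-2}+J^2n^{-2})=o(r)
\]
in absolute value. With (\ref{pyth}), this gives $\cE_N^*\ge\cR_N-C\eta r-o(r)$, and $\eta$ is arbitrary.

\emph{Step 5: arbitrary estimators.} Suppose $\pi_i=n/N$ and $\sigma_i=\sigma$, so that $w=1-n/N$ and $u=\sigma^{-2}$. The unsampled errors are independent of the data. Hence $nN^{-2}E(\hat t-t_y)^2$ equals $(n/N)w\sigma^2$ plus the risk of an estimator of $n^{1/2}N^{-1}\mathbf a^\T\bfm$, where
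\[
a_i=I_i-1=\delta_i-w(1+\delta_i).
\]
Keep $v$ from Step 4, and choose $v_0$ so that $\mathbf z=Zv-w\sigma^2N^{-1/2}\mathbf 1$. Then $v_0^2\le CJ^{1/2}/n=o(r)$. Completing the square shows that (\ref{vt}) equals its value in Step 4 plus
\[
w^2\sigma^2\av_i(1+\delta_i)-2w\sigma^2\av_i\delta_i-o(r).
\]
This has design mean $w^2\sigma^2-o(r)$. Finally, $(n/N)w\sigma^2+w^2\sigma^2=w\sigma^2$ is the Godambe--Joshi term in (\ref{WW}). So the bound of Step 4 holds for every estimator. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{C1}.} Sufficiency follows from Theorem \ref{T3} and (\ref{pyth}). Conversely, suppose that $\Pr(\cE_N^*\le\epsilon_N)\to1$ for some positive $\epsilon_N\to0$, while $d\ge cn$ along a subsequence. Restrict $\cM$ to the first $d'=\lceil n\epsilon_N\rceil=o(n)$ components. The bounds in (A5) are inherited, so the proof of the lower bound applies. It gives $\cE_N^*\ge c\epsilon_N^{2\beta/(2\beta+1)}$ with probability tending to one, a contradiction. \hfill$\square$

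\subsection*{A.5. Verification of Remark 2}

Poisson sampling satisfies (A3)$_k$ by independence. Rejective sampling is Poisson sampling with parameters $p_i$, $\sum_ip_i=n$, conditioned on $|s|=n$; equal $p_i$ give simple random sampling. Related moment bounds are in \cite{BLR12}. Suppose $p_i\asymp n/N$ and $p_i\le1-c$, and put $\delta_i'=I_i/p_i-1$. Under Poisson sampling, for $|t|\le\pi$,
\[
|E(\delta_i'e^{\mathrm itI_i})|\le|t|,\qquad |Ee^{\mathrm itI_i}|\le e^{-cnt^2/N}.
\]
A sum of independent indicators with integer mean has its mode at the mean \cite{D64}. So $\Pr(|s|=n)\ge cn^{-1/2}$ by Chebyshev's inequality. Fourier inversion gives
\[
\Big|E_p\prod_{i\in\mathcal S}\delta_i'\Big|\le Cn^{1/2}\int|t|^{|\mathcal S|}e^{-cnt^2}dt\le Cn^{-|\mathcal S|/2}.
\]
In particular $\pi_i/p_i=1+O(n^{-1/2})$. Expanding products of $\delta_i=(p_i/\pi_i)\delta_i'+O(n^{-1/2})$ gives (A3)$_k$. For independent strata the moments factorize.

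Now assume (A7) and (A8) of \cite{WW11}. Then $\pi_i\ge c$, and the moments of orders two and four are bounded as required. For order three, write $\Omega_{ijk}=E_p\delta_i\delta_j\delta_k$, and let $\equiv$ denote equality up to $O(n^{-2})$. For any four distinct units, the last two conditions of their (A8) give
\begin{gather*}
\Omega_{13}+\Omega_{14}+\Omega_{23}+\Omega_{24}+\Omega_{123}+\Omega_{124}+\Omega_{134}+\Omega_{234}\equiv0,\\
(1-\pi_1)\Omega_{23}+(1-2\pi_1)\Omega_{123}\equiv0.
\end{gather*}
Work within any seven units. Permuting the first relation gives $\Omega_{12}+\Omega_{34}\equiv\Omega_{13}+\Omega_{24}$, so $\Omega_{ij}\equiv a_i+a_j$ for some $a_i$. The inclusion matrix of triples in quadruples of a seven-element set is invertible \cite{G66}. Hence the first relation forces $\Omega_{ijk}\equiv-\frac23(a_i+a_j+a_k)$. The second becomes $(1+\pi_1)(a_2+a_3)\equiv2(1-2\pi_1)a_1$. So the $a_i$ are all equivalent, and $6\pi_1a_1\equiv0$. Thus $\Omega_{ijk}\equiv0$, and (A3)$_4$ holds.

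The argument also gives $\Omega_{ij}\equiv0$. As printed, those conditions therefore exclude designs of fixed size, for which $\sum_{j\ne i}\pi_j\Omega_{ij}=\pi_i-1$. Assumption (A3) admits such designs.

\begin{thebibliography}{99}
\bibitem{ADHT26} Z. An, M. Dagdoug, D. Haziza, Y. Till\'e, Agnostic model-assisted estimation with machine learning for survey data, arXiv:2609.10904.
\bibitem{BLR12} H. Boistard, H.P. Lopuha\"a, A. Ruiz-Gazen, Approximation of rejective sampling inclusion probabilities and application to high order correlations, Electron. J. Stat. 6 (2012) 1967--1983.
\bibitem{BO00} F.J. Breidt, J.D. Opsomer, Local polynomial regression estimators in survey sampling, Ann. Statist. 28 (2000) 1026--1053.
\bibitem{CGS17} H. Cardot, C. Goga, M.-A. Shehzad, Calibration and partial calibration on principal components when the number of auxiliary variables is large, Statist. Sinica 27 (2017) 243--260.
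\bibitem{CG22} G. Chauvet, C. Goga, Asymptotic efficiency of the calibration estimator in a high-dimensional data setting, J. Statist. Plann. Inference 217 (2022) 177--187.
\bibitem{C26} M. Cytrynbaum, The limits of experimental design: covariate balance beyond low dimension, arXiv:2608.18057.
\bibitem{DGH20} M. Dagdoug, C. Goga, D. Haziza, Model-assisted estimation in high-dimensional settings for survey data, arXiv:2012.07385.
\bibitem{DGT06} A.S. Dalalyan, G.K. Golubev, A.B. Tsybakov, Penalized maximum likelihood and semiparametric second-order efficiency, Ann. Statist. 34 (2006) 169--201.
\bibitem{D64} J.N. Darroch, On the distribution of the number of successes in independent trials, Ann. Math. Statist. 35 (1964) 1317--1321.
\bibitem{ES90} R.L. Eubank, P. Speckman, Curve fitting by polynomial-trigonometric regression, Biometrika 77 (1990) 1--9.
\bibitem{GL95} R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995) 59--79.
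\bibitem{GJ65} V.P. Godambe, V.M. Joshi, Admissibility and Bayes estimation in sampling finite populations I, Ann. Math. Statist. 36 (1965) 1707--1722.
\bibitem{GH00} G. Golubev, W. H\"ardle, Second order minimax estimation in partial linear models, Math. Methods Statist. 9 (2000) 160--175.
\bibitem{GN90} G.K. Golubev, M. Nussbaum, A risk bound in Sobolev class regression, Ann. Statist. 18 (1990) 758--778.
\bibitem{G66} D.H. Gottlieb, A certain class of incidence matrices, Proc. Amer. Math. Soc. 17 (1966) 1233--1237.
\bibitem{GLM25} Y. Gu, L. Liu, W. Ma, Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$, arXiv:2512.20046.
\bibitem{HKM06} J. Horowitz, J. Klemel\"a, E. Mammen, Optimal estimation in additive regression models, Bernoulli 12 (2006) 271--298.
\bibitem{KW26} A. Kelley, S. Wager, Higher order asymptotics of regression adjustment estimators for causal inference, arXiv:2610.32023.
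\bibitem{LYW23} X. Lu, F. Yang, Y. Wang, Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates, arXiv:2309.02073.
\bibitem{P80} M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Probl. Inf. Transm. 16 (1980) 120--133.
\bibitem{SZ21} L. Sanguiao Sande, L.-C. Zhang, Design-unbiased statistical learning in survey sampling, Sankhy\=a A 83 (2021) 714--744.
\bibitem{SSW92} C.-E. S\"arndal, B. Swensson, J. Wretman, Model Assisted Survey Sampling, Springer, New York, 1992.
\bibitem{SLLZ26} A. Sinai, L. Lei, X. Luo, W. Zheng, How to fit predictive models for design-based inference under complex sampling, arXiv:2612.29917.
\bibitem{S25} D. Song, Neumann-series corrections for regression adjustment in randomized experiments, preprint, 2025.
\bibitem{WW11} L. Wang, S. Wang, Nonparametric additive model-assisted estimation for survey data, arXiv:1101.0831.
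\bibitem{ZWLZ24} S. Zhao, X. Wang, L. Liu, X. Zhang, Covariate adjustment in randomized experiments motivated by higher-order influence functions, arXiv:2411.08491.
\end{thebibliography}

\end{document}
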